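\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\collapse}{\mathsf{NP}\subseteq\mathsf{P}/\mathrm{poly}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{How Much Randomness Does a Truthful Auction Need\\ to Break the $1/k$ Barrier?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dughmi, Fu and Kleinberg showed that, for a wide family of APX-hard valuation classes, randomly cancelling the allocation does not let an efficient VCG-based auction beat the trivial ratio $1/k$ for $k$ players. We ask how random the outcome must be before this barrier falls. For a fixed number of players with submodular valuations on $m$ items, given by polynomial-size circuits, the answer is $\Theta(\log m)$ bits of entropy, unless $\collapse$. Mechanisms here may take polynomial advice and run in expected polynomial time.

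Under that assumption, no truthful-in-expectation mechanism, VCG-based or not, whose lotteries have entropy at most $H$ can guarantee more than $1/k+O(H/\log m)+m^{-\Omega(1)}$ of the optimal welfare. This holds even for valuations of vanishing curvature. Conversely, we construct exactly truthful-in-expectation VCG-based mechanisms whose lotteries have polynomially many outcomes. They achieve ratio $1.07/k$ for all such submodular valuations, $1-\delta$ when the curvature is a small enough constant, and $1-1/e-\delta$ for matroid rank sums. For $2\le H\le\log m$, the best advantage over $1/k$ is therefore $\Theta(H/\log m)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

How much risk must bidders bear if an auction is to be truthful, computationally efficient, and better than trivial? With $k$ players and $m$ items, a second-price auction for the grand bundle involves no risk and obtains a $1/k$ fraction of the optimal welfare. Dughmi, Fu and Kleinberg~\cite{DFK09} proved that a little risk does not help. They considered \emph{maximal-in-weighted-range} (MIWR) mechanisms, which optimize over lotteries between one allocation and the empty allocation. For every regular valuation class on which the two-player problem is APX-hard, no efficient distribution over such mechanisms achieves $1/k+\eps$, unless $\collapse$.

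A great deal of risk does help. The \emph{maximal-in-distributional-range} (MIDR) mechanism of Dughmi, Roughgarden and Yan~\cite{DRY11} achieves $1-1/e$ for coverage valuations, a class to which the theorem of~\cite{DFK09} applies. It rounds every item independently, so its lotteries can have exponentially many outcomes and entropy $\Omega(m)$.

These results leave open everything between one bit and $\Omega(m)$ bits. To our knowledge, the location of the transition has not been studied. We determine it for submodular valuations.

\subsection{Our contributions}

Throughout, $k\ge2$ is fixed. Valuations are \emph{succinct}, meaning that they are given by circuits of a fixed, sufficiently large polynomial size. An \emph{efficient} mechanism may take polynomial advice and runs in expected polynomial time. The \emph{entropy} of a mechanism is the largest Shannon entropy of any lottery that it outputs. Coins that could be tossed in public before the bidding, without harming truthfulness, are not counted. Thus universally truthful mechanisms have entropy $0$, and randomized MIWR mechanisms have entropy at most $1$. Section~\ref{sec:prelim} gives the definitions.

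\begin{theorem}\label{thm:lower}
Unless $\collapse$, no efficient truthful-in-expectation mechanism for succinct submodular valuations has entropy at most $H(m)$ and approximation ratio at least
\[
\frac1k+\frac{50\,H(m)}{\log m}+10\,m^{-1/50}
\]
for all large $m$. This holds even if all valuations have curvature at most $3m^{-1/25}$.
\end{theorem}

In particular, lotteries with $m^{o(1)}$ outcomes cannot achieve $1/k+\eps$ for any constant $\eps>0$. Polynomially many outcomes are enough.

\begin{theorem}\label{thm:upper}
Fix $\delta>0$. There are efficient MIDR mechanisms, all of whose lotteries have $\poly(m)$ outcomes, with the following ratios:
\begin{enumerate}
\item[(a)] $1.07/k$ for succinct submodular valuations;
\item[(b)] $1-\delta$ for succinct submodular valuations of curvature at most a constant $c(k,\delta)>0$;
\item[(c)] $1-1/e-\delta$ for succinct matroid rank sums, which include coverage valuations.
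\end{enumerate}
\end{theorem}

On the class in (b), the achievable ratio thus rises from $1/k+o(1)$ to $1-\delta$ as the entropy goes from $o(\log m)$ to $O(\log m)$. We have not optimized the ratios in (a) and (b), since our concern is the size of the lotteries. In the intermediate range the two theorems match up to a constant factor.

\begin{corollary}\label{cor:tradeoff}
There is a constant $c>0$, depending on $k$ and on the bound on circuit size, with the following property. If $2\le H(m)\le\log m$, then for succinct submodular valuations some efficient truthful-in-expectation mechanism of entropy at most $H$ has ratio $1/k+cH/\log m$ for all large $m$. None has ratio $1/k+51H/\log m$ for all large $m$, unless $\collapse$.
\end{corollary}

Theorem~\ref{thm:lower} covers many more mechanisms than the theorem of~\cite{DFK09}, but fewer valuation classes. Some such restriction is unavoidable: their theorem becomes false once the second outcome of a lottery may be nonempty.

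\begin{proposition}\label{prop:two}
There is a regular valuation class for which two-player welfare maximization is APX-hard, and for which a polynomial-time MIDR mechanism with two-outcome lotteries has ratio $6/(5k)$.
\end{proposition}

The class in this proposition has complementarities. We do not know whether Theorem~\ref{thm:lower} holds for coverage valuations, or whether the advice in Theorem~\ref{thm:upper} can be removed.

\subsection{Our techniques}

Fix the bids of all players but one. A truthful mechanism must then find the remaining player's favorite entry in a menu of priced lotteries. We would like to give this player a bonus for bundles that encode a satisfying assignment of a formula. Submodularity limits the bonus. A sizeable one can be placed only where the valuation, as a function of bundle size, has a sharp bend. But adding a bend changes the player's choice, and the new lottery may avoid the bend.

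We break this circle by letting the player position the bends. The scoring rule that elicits a quantile is a concave function with one bend, located at the reported value. We add such rules for a fine grid of quantiles of the bundle size, and maximize jointly over the menu and the reports. In the resulting optimum, every size that carries noticeable probability lies at a bend. For a lottery of low entropy, these sizes account for almost all of the probability.

We then move every item value one random step along a grid of $L$ levels. Up to smaller factors, the optimum for the perturbed values loses $m/L^2$ under the original values. If the mechanism beats $1/k$, its bundles have correlation $m/L$ with the perturbation. A bonus for this correlation outweighs the loss, and we hide a satisfying assignment in the direction of the perturbation.

For the upper bound we sparsify convex rounding. Fixing polynomially many samples of the rounding procedure would make the objective piecewise constant, whereas VCG payments require exact optimization. We leave a tiny amount of fresh noise in each sample, and cancel the allocation when more than a constant number of items are exposed to that noise. The resulting objective is close to the original one together with its second derivatives. A further cancellation coin makes it strongly log-concave.

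\subsection{History of the problem}

Hardness for VCG-based auctions was developed through shattering arguments in~\cite{DFK09,BDF10,DSS15}; see~\cite{QW24} for nearly tight communication bounds. Weighted allocations and the MIDR framework are due to Dobzinski and Dughmi~\cite{DD09}.

Arguing directly about one player's menu is an idea of Dobzinski~\cite{Dob11}. Dobzinski and Vondr\'ak~\cite{DoV12} made it computational by awarding a bonus to bundles that encode satisfying assignments, and we borrow that device. In terms of the number of players, these arguments rule out ratio $10/k$ for deterministic mechanisms, and~\cite{Dob11} also treats universally truthful ones. For truthful-in-expectation mechanisms, Dughmi and Vondr\'ak~\cite{DuV11} proved polynomial inapproximability with value queries, and~\cite{DoV12} ruled out ratio $k^{-\gamma}$ for succinct valuations and a small constant $\gamma>0$. Those bounds hold at any entropy but are far from $1/k$. Like them, we reward correlation with a hidden partition, in the tradition of the symmetry gap~\cite{Von13}. What is new in our lower bound is the use of quantile scoring, together with the perturbation argument that yields the threshold $1/k$.

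Convex rounding, the scheme behind Theorem~\ref{thm:upper}(c), and exact sampling from the optimum of a well-conditioned convex program come from~\cite{DRY11}. The mechanisms of Lavi and Swamy~\cite{LS11} also have polynomial support. For general submodular valuations they need demand queries, which are NP-hard to answer from a circuit.

\section{Preliminaries}\label{sec:prelim}

\subsection{Combinatorial Auctions and Valuation Classes}

An allocation gives disjoint bundles $S_1,\dots,S_k\subseteq[m]$ to the players, and its welfare is $\sum_i v_i(S_i)$. All valuations are monotone and satisfy $v(\emptyset)=0$. A valuation is \emph{submodular} if the marginal value $v(S\cup\{j\})-v(S)$, for $j\notin S$, is nonincreasing in $S$. It has \emph{curvature} at most $c$ if this marginal value is always at least $(1-c)v(\{j\})$. A \emph{matroid rank sum} is a nonnegative combination of matroid rank functions.

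A valuation is \emph{succinct} if it is given by a circuit of size at most $s(m)$ that outputs $v(S)$ as a rational number. Here $s$ is any fixed polynomial large enough to accommodate the valuations constructed in Section~\ref{sec:lower}. A mechanism for a class need only be truthful, fast and approximately optimal on reports from that class.

\subsection{Mechanisms and Their Entropy}

A mechanism first draws a \emph{public seed} of polynomial length, independently of the reports. It then computes an allocation and payments, using further coins. We require truthfulness in expectation for each value of the seed: reporting the truth maximizes a player's expected value minus expected payment, whatever the others report. The seed may be empty, so this includes every truthful-in-expectation mechanism.

The mechanism is \emph{efficient} if, given polynomial advice depending only on $m$, its expected running time is bounded by one polynomial in $m$ for all seeds and profiles. Its approximation ratio is measured in expectation over the seed and the coins.

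\begin{definition}
The \emph{entropy} of a mechanism on $m$ items is the maximum, over seeds and profiles, of the Shannon entropy of the allocation.
\end{definition}

We write $\log$ for the binary logarithm. A lottery with $n$ outcomes has entropy at most $\log n$.

An allocation rule is MIDR if it samples from a lottery of maximum expected welfare in a set of lotteries fixed in advance. It is made truthful in expectation by the following VCG payments. Run the rule again with $v_i$ replaced by zero, and charge player $i$ the others' welfare in that run minus their welfare in the actual run. A fixed mixture of MIDR rules is MIDR.

\subsection{Two Cutoff Functions}

Let $\beta(y)=0$ for $y\le1$, let $\beta(y)=1$ for $y\ge2$, and let $\beta(1+y)=6y^5-15y^4+10y^3$ for $0\le y\le1$. Put $\psi(y)=\beta(3-2|y|)$, so that $\psi(y)=1$ for $|y|\le1/2$ and $\psi(y)=0$ for $|y|\ge1$. Both functions take values in $[0,1]$ and have Lipschitz second derivatives. Let $C\ge1$ be an integer bounding their first and second derivatives in absolute value.

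\section{Hardness for Lotteries of Low Entropy}\label{sec:lower}

We prove a stronger statement than Theorem~\ref{thm:lower}. It involves only the \emph{number} of items that a player receives.

\begin{definition}
Let $D$ be a distribution over bundles. An integer $n$ is \emph{popular} for $D$ if
\[
\Pr_{S\sim D}\bigl[\,\bigl||S|-n\bigr|\le m^{2/3}\bigr]\ge m^{-1/50}.
\]
The \emph{spread} of $D$ is the probability that $|S|$ is not popular. The spread of a mechanism on $m$ items is the maximum spread of a player's bundle, over players, seeds and profiles.
\end{definition}

\begin{theorem}\label{thm:spread}
Unless $\collapse$, no efficient truthful-in-expectation mechanism for succinct submodular valuations of curvature at most $3m^{-1/25}$ has spread at most $\tau(m)$ and ratio at least $1/k+\tau(m)+10m^{-1/50}$ for all large $m$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
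An allocation of probability $p\ge m^{-1/50}$ gives every player a bundle of popular size. The entropy is the expectation of $\log(1/p)$. By Markov's inequality, the remaining allocations have total probability at most $50H/\log m$. Now apply Theorem~\ref{thm:spread}.
\end{proof}

Theorem~\ref{thm:spread} also applies to some mechanisms of high entropy. If the items are allocated independently of one another, as in~\cite{DRY11}, then Chebyshev's inequality bounds the spread by $O(m^{-1/3})$.

For the rest of the section, suppose that a mechanism as in Theorem~\ref{thm:spread} exists. Let $q$ be a sufficiently large power of two, and set
\[
m=q^{50},\qquad \eps=1/q,\qquad L=q^{12},\qquad N=5q,\qquad \kappa=q^{-5},\qquad \Delta=q^{36}.
\]
The ratio on $m$ items is at least $\alpha=1/k+\tau+10\eps$, so $\alpha\le1$. Section~\ref{sec:menu} finds a menu on which a player's choice responds to her values. Section~\ref{sec:quantile} places the bends, and Section~\ref{sec:bonus} defines the bonus. Section~\ref{sec:noise} shows that the bonus is worth collecting, and Section~\ref{sec:reduction} gives the reduction.

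\subsection{A Responsive Menu}\label{sec:menu}

For $\ell\in[L]$ let
\[
h(\ell)=\max\{0,\;1-(L-\ell)q^{-10}\}.
\]
This function is convex and nondecreasing, and it is positive on a $q^{-2}$ fraction of $[L]$. Its mean $\bar h$ is at least $q^{-2}/2$. For $\xi\in[L]^m$ define vectors $d_\xi$ and $u^0_\xi$ by
\[
d_{\xi,j}=h(\xi_j)-\bar h,\qquad u^0_{\xi,j}=h(\xi_j)+2\eps\bar h .
\]
We identify a nonnegative vector with the corresponding additive valuation. Expectations over $\xi$ refer to the uniform distribution.

\begin{lemma}\label{lem:menu}
There are a seed, a player, and additive reports of the other players such that the following holds. If $x^0(\xi)\in[0,1]^m$ lists the probabilities with which the player receives the items when she reports $u^0_\xi$, then
\[
\E_\xi\langle d_\xi,x^0(\xi)\rangle\ge(\tau+8\eps)\bar hm .
\]
\end{lemma}

\begin{proof}
Give each player $i$ the valuation $u^0_{\xi^i}$, with the $\xi^i$ independent, and let $x^i$ be her vector of probabilities. Counting only items on which exactly one player has positive $h$, the expected optimum is at least $k\bar h(1-q^{-2})^{k-1}m\ge(1-\eps)k\bar hm$. We have $d_{\xi,j}=u^0_{\xi,j}-(1+2\eps)\bar h$, and at most $m$ items are allocated. Hence
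\[
\sum_i\E\langle d_{\xi^i},x^i\rangle\ge\bigl(\alpha(1-\eps)k-1-2\eps\bigr)\bar hm\ge k(\alpha-1/k-2\eps)\bar hm .
\]
Choose the player, the seed and the other reports by averaging.
\end{proof}

Fix these choices. The \emph{menu} $\M$ is the finite set of pairs $(D,\pi)$ that the player can obtain by some permitted report, where $D$ is the distribution of her bundle and $\pi$ is her expected payment. By truthfulness, the pair obtained by reporting $v$ maximizes $\E_{S\sim D}v(S)-\pi$ over $\M$. Every $D$ in the menu has spread at most $\tau$.

\subsection{Eliciting Quantiles}\label{sec:quantile}

Let $\zeta$ be uniform on $[-\Delta,\Delta]$, and put $\phi(y)=\E\min\{y+\zeta,0\}$. This is a piecewise quadratic function with $\phi'(y)=\Pr[y+\zeta<0]$. Its second derivative is $-1/(2\Delta)$ for $|y|<\Delta$ and $0$ for $|y|>\Delta$. For $r$ in $\R=\{-\Delta,\dots,m+\Delta\}^{N-1}$ define
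\[
K_r(n)=\frac\kappa N\sum_{a=1}^{N-1}\Bigl(\phi(n-r_a)+\frac aN\,r_a\Bigr).
\]
The $a$-th summand is a smoothed form of the classical scoring rule for the $a/N$ quantile~\cite{KB78}. As $r$ ranges over $\R$ and $n$ over $[0,m]$, the values $K_r(n)$ lie in an interval of length $3\kappa m$.

Let $u_\xi=u^0_\xi+\eps d_\xi$, so that $u_{\xi,j}=(1+\eps)h(\xi_j)+\eps\bar h$. Define
\[
U_\xi(D,\pi,r)=\E_{S\sim D}\bigl[u_\xi(S)+K_r(|S|)\bigr]-\pi,
\qquad
F(\xi)=\max_{(D,\pi)\in\M,\;r\in\R}U_\xi(D,\pi,r).
\]
Choose a maximizer $(D_\xi,\pi_\xi,r_\xi)$ that depends on $\xi$ only through $u_\xi$. Let $x(\xi)$ be the vector of item probabilities of $D_\xi$. These maximizers are used only in the analysis.

\begin{lemma}\label{lem:quantile}
If $n$ is popular for $D_\xi$, then some coordinate of $r_\xi$ is within $\Delta/2$ of $n$.
\end{lemma}

\begin{proof}
Let $Q$ be the distribution function of $|S|+\zeta$, where $S\sim D_\xi$. With probability at least $1/q$, the size $|S|$ is within $m^{2/3}\le\Delta/2$ of $n$. Given any such size, $|S|+\zeta$ is within $\Delta/4$ of $n$ with probability $1/4$. Since $1/(4q)>1/N$, some $a\in[N-1]$ satisfies
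\[
Q(n-\Delta/4)<a/N<Q(n+\Delta/4).
\]
The $a$-th coordinate of $r_\xi$ maximizes $y\mapsto\E\phi(|S|-y)+ay/N$ over the integers in $[-\Delta,m+\Delta]$. The derivative of this function is $a/N-Q(y)$, which is positive for $y\le n-\Delta/4$ and negative for $y\ge n+\Delta/4$. So the coordinate is within $\Delta/4+1$ of $n$.
\end{proof}

The scoring rule is too small to destroy responsiveness. Let $X(\ell)=\sum_j\E[x_j(\xi)\mid\xi_j=\ell]$.

\begin{lemma}\label{lem:response}
$X(L)-X(1)\ge(\tau+7\eps)m$.
\end{lemma}

\begin{proof}
Fix $\xi$, and let $\pi^0$ be the expected payment for the report $u^0_\xi$. Truthfulness and the choice of $(D_\xi,\pi_\xi,r_\xi)$ give, respectively,
\begin{align*}
\langle u^0_\xi,x^0(\xi)\rangle-\pi^0&\ge\langle u^0_\xi,x(\xi)\rangle-\pi_\xi,\\
\langle u_\xi,x(\xi)\rangle-\pi_\xi&\ge\langle u_\xi,x^0(\xi)\rangle-\pi^0-3\kappa m .
\end{align*}
Adding them yields $\langle d_\xi,x(\xi)-x^0(\xi)\rangle\ge-3\kappa m/\eps\ge-\eps\bar hm$. By Lemma~\ref{lem:menu}, we get $\E\langle d_\xi,x(\xi)\rangle\ge(\tau+7\eps)\bar hm$.

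Comparing the maximizers at two points $\xi,\xi'$ in the same way gives $\langle u_\xi-u_{\xi'},x(\xi)-x(\xi')\rangle\ge0$. Also $x(\xi)=x(\xi')$ when $u_\xi=u_{\xi'}$. Hence $x_j$ is nondecreasing in $\xi_j$, and $X$ is nondecreasing. Therefore
\[
\E\langle d_\xi,x(\xi)\rangle=\frac1L\sum_\ell\bigl(h(\ell)-\bar h\bigr)X(\ell)\le\bar h\bigl(X(L)-X(1)\bigr).\qedhere
\]
\end{proof}

\subsection{Bonus Valuations}\label{sec:bonus}

A \emph{labeling} $\lambda$ gives each item $j$ a group $\gamma_j\in[q]$ and a sign $g_j\in\{\pm1\}$. For $i\in[q]$ let
\[
Z_i(S)=\sum_{j\in S:\ \gamma_j=i}g_j .
\]
Put $\Gamma=\kappa\Delta/(8C^2N)=q^{30}/(40C^2)$. For $z\in\{\pm1\}^q$ define the bonus
\[
b_{r,\lambda,z}(S)=\Gamma\cdot\prod_{i=1}^q\beta\Bigl(\frac{z_iZ_i(S)}\Delta\Bigr)\cdot\sum_{a=1}^{N-1}\psi\Bigl(\frac{|S|-r_a}\Delta\Bigr).
\]
It lies in $[0,N\Gamma]$, and it vanishes unless $\sign Z(S)=z$.

Let $f$ be a Boolean formula of size at most $q$ over the variables $z_1,\dots,z_q$. Let $b^f$ be the sum of $b_{r,\lambda,z}$ over all satisfying assignments $z$ of $f$, and put
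\[
v^f(S)=u_\xi(S)+K_r(|S|)-K_r(0)+b^f(S).
\]

\begin{lemma}\label{lem:submodular}
For all $\xi,r,\lambda$ and $f$, the function $v^f$ is a submodular valuation of curvature at most $3m^{-1/25}$. A circuit for it can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Only the term $z=\sign Z(S)$ can contribute to $b^f(S)$, so one evaluation of $f$ suffices to compute $v^f(S)$. Clearly $v^f(\emptyset)=0$.

For $(n,y)\in\RR\times\RR^q$ let
\[
B(y)=\sum_{z\text{ satisfies }f}\ \prod_i\beta(z_iy_i/\Delta),
\qquad
V(n,y)=K_r(n)+\sum_a\Gamma B(y)\,\psi\bigl((n-r_a)/\Delta\bigr).
\]
The summands of $B$ have disjoint supports. Let $e_j\in\RR\times\RR^q$ have $n$-coordinate $1$, $y_{\gamma_j}$-coordinate $g_j$, and zeros elsewhere. Then $v^f(S)=u_\xi(S)+V(\sum_{j\in S}e_j)-K_r(0)$.

Differentiate $V$ along $e_j$ and then along $e_l$. The $a$-th bonus term contributes nothing if $|n-r_a|>\Delta$. If $|n-r_a|<\Delta$, it contributes at most $4C^2\Gamma/\Delta^2=\kappa/(2N\Delta)$, while the $a$-th term of $K_r$ contributes $-\kappa/(2N\Delta)$. So the mixed derivative is nonpositive, except at finitely many values of $n$ where it may not exist. The gradient of $V$ is Lipschitz, so we may integrate over the parallelogram spanned by $e_j$ and $e_l$. This proves submodularity.

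The derivative of $K_r$ lies in $[0,\kappa]$. The derivative of the whole bonus along $e_j$ is at most $2CN\Gamma/\Delta\le\kappa/4$ in absolute value. Every marginal value of $j$ therefore lies in $[u_{\xi,j}-\kappa/4,\;u_{\xi,j}+5\kappa/4]$. Since $u_{\xi,j}\ge q^{-3}/2$, the marginal values are positive, and the curvature is at most $3\kappa q^3=3m^{-1/25}$.
\end{proof}

\subsection{The Bonus Is Worth Collecting}\label{sec:noise}

Write $\mathbf 1$ for the all-ones assignment, and let
\[
\Psi_{\xi,r}(\lambda)=\max_{(D,\pi)\in\M}\Bigl[U_\xi(D,\pi,r)+\E_{S\sim D}\,b_{r,\lambda,\mathbf 1}(S)\Bigr]-F(\xi).
\]
We first allow $r$ to depend on the labeling.

\begin{lemma}\label{lem:noise}
For independent uniform $\xi$ and $\lambda$, we have $\E\max_r\Psi_{\xi,r}(\lambda)\ge2\eps\Gamma-q^{28}$.
\end{lemma}

\begin{proof}
Let $\xi'_j=\xi_j+g_j$ if this lies in $[L]$, and let $\xi'_j=\xi_j$ otherwise. Then $\xi'$ is uniform. Conditional on $\xi'$, all groups and signs are independent, and the groups are uniform. The sign $g_j$ is $+1$ if $\xi'_j=L$, is $-1$ if $\xi'_j=1$, and is uniform otherwise. Let $T$ be the number of items with $\xi'_j=L$, and let $n_0=\E T=q^{38}$. We bound the maximum from below using $(D_{\xi'},\pi_{\xi'},r_{\xi'})$.

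\paragraph{The loss.}
Since $\E F(\xi)=\E F(\xi')$,
\[
\E\bigl[F(\xi)-U_\xi(D_{\xi'},\pi_{\xi'},r_{\xi'})\bigr]=\E\langle u_{\xi'}-u_\xi,\;x(\xi')\rangle .
\]
Condition on $\xi'$. If $\xi'_j<L$, the mean of $u_{\xi',j}-u_{\xi,j}$ is nonpositive, because $h$ is convex and nondecreasing. If $\xi'_j=L$, the mean is $(1+\eps)q^{-10}/2\le q^{-10}$. The expected loss is thus at most $n_0q^{-10}=q^{28}$.

\paragraph{The gain.}
Draw $S\sim D_{\xi'}$, independently of $\lambda$ given $\xi'$. Put
\[
A=|\{j\in S:\xi'_j=L\}|-|\{j\in S:\xi'_j=1\}| .
\]
Lemma~\ref{lem:response} gives $\E A=(X(L)-X(1))/L\ge(\tau+7\eps)n_0$.

Let $\mathcal E$ be the event that $|S|$ is popular for $D_{\xi'}$ and $A\ge3\eps n_0$. We always have $A\le T$, and $\E|T-n_0|\le\sqrt{n_0}$. Given $\xi'$, the size is unpopular with probability at most $\tau$. Splitting into unpopular sizes, popular sizes outside $\mathcal E$, and $\mathcal E$, we obtain
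\[
\E A\le\tau n_0+3\eps n_0+\bigl(n_0\Pr[\mathcal E]+\sqrt{n_0}\bigr).
\]
Hence $\Pr[\mathcal E]\ge3\eps$.

Condition on any pair $(\xi',S)$ in $\mathcal E$. Each $Z_i(S)$ has mean $A/q\ge3\Delta$ and variance at most $m$. By Chebyshev's inequality, all $q$ of them are at least $2\Delta$ with probability at least $1-qm/\Delta^2\ge2/3$. When this happens, Lemma~\ref{lem:quantile} shows that $b_{r_{\xi'},\lambda,\mathbf 1}(S)\ge\Gamma$. So the expected bonus is at least $2\eps\Gamma$.
\end{proof}

The vector $r$ carries too few bits for its dependence on $\lambda$ to matter.

\begin{lemma}\label{lem:fixed}
There are $\xi$ and $r$ such that $\Pr_\lambda[\Psi_{\xi,r}(\lambda)\ge\eps\Gamma]\ge1/2$.
\end{lemma}

\begin{proof}
Fix $\xi$ such that the bound of Lemma~\ref{lem:noise} holds in expectation over $\lambda$. Changing one item's label moves $Z(S)$ by at most $2$ in $\ell_1$ norm. It therefore changes every bonus, and hence $\Psi_{\xi,r}$, by at most $2CN\Gamma/\Delta\le1$. The bounded differences inequality~\cite{McD89} gives
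\[
\E\exp\bigl(t(\Psi_{\xi,r}-\E\Psi_{\xi,r})\bigr)\le\exp(t^2m/8)\qquad\text{for all real }t.
\]
Summing over $r$, applying Jensen's inequality and optimizing $t$, we get
\[
\E\max_r\bigl(\Psi_{\xi,r}-\E\Psi_{\xi,r}\bigr)\le\sqrt{\tfrac12m\ln|\R|}\le q^{26}.
\]
Some $r$ thus has $\E\Psi_{\xi,r}\ge2\eps\Gamma-q^{28}-q^{26}$. Since $\eps\Gamma=\Theta(q^{29})$ and $\sqrt m=q^{25}$, the same concentration bound proves the lemma.
\end{proof}

\subsection{Main Result}\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
We decide the satisfiability of formulas $f$ of size at most $q$. Our advice consists of the mechanism's advice, the choices made in Lemma~\ref{lem:menu}, and the pair $(\xi,r)$ from Lemma~\ref{lem:fixed}. None of this depends on $f$. We draw a uniform labeling, run the mechanism with the report $v^f$, and test whether the player's bundle $S$ has $b^f(S)>0$. If so, $\sign Z(S)$ satisfies $f$ and we accept.

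Suppose that $z$ satisfies $f$. Replacing each $g_j$ by $g_jz_{\gamma_j}$ preserves the distribution of the labeling and turns $b_{r,\lambda,\mathbf 1}$ into $b_{r,\lambda,z}$. Also $b^f\ge b_{r,\lambda,z}$. By Lemma~\ref{lem:fixed}, with probability at least $1/2$ some menu entry satisfies
\begin{equation}\label{eq:profit}
U_\xi(D,\pi,r)+\E_{S\sim D}\,b^f(S)\ge F(\xi)+\eps\Gamma .
\end{equation}
Up to the constant $K_r(0)$, the left side is the player's utility under $v^f$. By Lemma~\ref{lem:submodular} this report is permitted, so the entry that the mechanism returns also satisfies~\eqref{eq:profit}. Every entry has $U_\xi(D,\pi,r)\le F(\xi)$. The returned lottery therefore has $\E\,b^f(S)\ge\eps\Gamma$. As $b^f\le N\Gamma$, it gives a positive bonus with probability at least $\eps/N$.

One trial thus succeeds with probability at least $1/(10q^2)$. Stopping the mechanism after $20q^2$ times its expected time bound leaves probability at least $1/(20q^2)$. Repetition, followed by fixing the coins as in~\cite{Adl78}, gives polynomial-size circuits for satisfiability.
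\end{proof}

\paragraph{Value queries.}
If the mechanism sees valuations only through value queries, the same argument is unconditional. Let $f$ be the indicator of a uniformly random $z$, now hidden inside the oracle. Fix the labeling and the coins. The execution agrees with the execution without a bonus until some query $S$ has $\sign Z(S)=z$. A run stopped after $Q$ queries therefore succeeds with probability at most $(Q+1)2^{-q}$. So a mechanism with the spread and ratio of Theorem~\ref{thm:spread} needs $2^{\Omega(q)}$ expected queries on $m=q^{50}$ items.

\section{Mechanisms with Polynomially Many Outcomes}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. We show that every rounding scheme of the following kind can be sparsified, and then give three such schemes.

\begin{definition}
A \emph{scheme} consists of a simplex $Y=\{y\in\RR^k: y_i\ge\delta_0,\ \sum_iy_i\le1\}$, with $0<\delta_0<1/k$ rational, and functions $P_1,\dots,P_k:[0,1]\times Y\to[0,1]$ with $\sum_iP_i\le1$. The functions are independent of $m$, analytic near their domain, and computable to $\ell$ bits in time $\poly(\ell)$. We require that
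\[
p_*=\min_i\int_0^1\min_{y\in Y}P_i(t,y)\,dt>0 .
\]
To \emph{round} $x=(x_1,\dots,x_m)\in Y^m$, draw one uniform $t\in[0,1]$. Then, independently for each item $j$, give $j$ to player $i$ with probability $P_i(t,x_j)$.
\end{definition}

Let $G(x)$ be the expected welfare of this rounding. The scheme is \emph{concave with ratio $\alpha$} for a class if, for every profile in the class, $G$ is concave and $\max G$ is at least $\alpha$ times the optimal welfare. We use the standard fact that, for submodular $v$, a random set containing each item of $S$ independently with probability at least $p$ has expected value at least $p\,v(S)$.

\begin{theorem}\label{thm:sparse}
Suppose that a scheme is concave with ratio $\alpha$ for a class of succinct submodular valuations that contains the zero valuation. For every constant $\alpha'<\alpha$, the class has an efficient MIDR mechanism of ratio $\alpha'$ whose lotteries have $\poly(m)$ outcomes.
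\end{theorem}

\subsection{Sparsifying a Concave Scheme}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
For bounded $m$ we use exact VCG, so assume that $m$ is large. If all valuations are zero, any lottery in the range is optimal. Otherwise scale them so that $\sum_iv_i([m])=1$. Then the optimal welfare is at least $1/k$, and $G\ge p_*$. Implicit constants depend on $k$ and on the scheme.

\paragraph{The lottery of one sample.}
Put $w=m^{-4}$. A \emph{sample} is a tuple $\omega=(t,z_1,\dots,z_m)$, with $t\in[0,1]$ and each $z_j$ on the circle $\RR/\mathbb Z$. Given $x\in Y^m$, the \emph{cuts} of item $j$ are the numbers $c_{ij}=\sum_{i'\le i}P_{i'}(t,x_j)$ for $0\le i\le k$. Draw independent $\eta_j\in[0,w]$ with distribution function $y\mapsto\beta(1+y/w)$. Tentatively give item $j$ to player $i$ if
\[
(z_j+\eta_j)\bmod1\in[c_{i-1,j},c_{ij}).
\]
Then cancel the whole allocation with probability $\beta(R-3k-2)$, where
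\[
R=\sum_{j=1}^m\sum_{i=0}^k\psi\Bigl(\frac{\operatorname{dist}(z_j,c_{ij})}{4w}\Bigr)
\]
and distances are measured on the circle.

Call item $j$ \emph{$d$-close} if $z_j$ is within distance $d$ of one of its cuts. The construction has three properties.
\begin{enumerate}
\item[(i)] The tentative destination of an item that is not $w$-close does not depend on $\eta_j$.
\item[(ii)] If at least $3k+4$ items are $2w$-close, the allocation is surely cancelled.
\item[(iii)] If at most three items are $4w$-close, the allocation is never cancelled.
\end{enumerate}
By (i) and (ii), the lottery has at most $(k+1)^{3k+3}+1$ outcomes.

\paragraph{Approximating second derivatives.}
Let $G_\omega(x)$ be the expected welfare of this lottery, and let $G^\circ_\omega(x)$ be the expected welfare before cancellation. For uniform $\omega$, the points $z_j+\eta_j$ are independent and uniform on the circle. Hence $\E_\omega G^\circ_\omega=G$.

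The function $G^\circ_\omega$ is multilinear in the items' vectors of destination probabilities, with coefficients in $[0,1]$. A coordinate of $x_j$ affects only the probabilities of item $j$ and $k+1$ terms of $R$. These have first derivatives $O(w^{-1})$ and second derivatives $O(w^{-2})$. So all partial derivatives of $G_\omega$ and $G_\omega^\circ$ of order at most two are $O(m^8)$. They are also $\poly(m)$-Lipschitz in $(\omega,x)$.

For fixed $x$, the probability that four or more items are $4w$-close is at most $(8(k+1)wm)^4=O(m^{-12})$. Outside this event, (iii) shows that $G_\omega=G^\circ_\omega$ in a neighborhood of $x$. Thus the values and second partial derivatives of $\E_\omega G_\omega$ differ from those of $G$ by $O(m^{-4})$.

Draw $n$ independent samples, and let $\widehat G$ be the average of their functions $G_\omega$. There are $2^{\poly(m)}$ succinct profiles, and $Y^m$ has a net of any inverse polynomial mesh with $2^{\poly(m)}$ points. Apply Hoeffding's inequality, a union bound over profiles, net points and derivatives, and the Lipschitz bounds. For a suitable $n=\poly(m)$, we find with high probability that
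\begin{equation}\label{eq:close}
|\widehat G-G|\le m^{-3}
\qquad\text{and}\qquad
\max_{a,b}\bigl|\partial_a\partial_b(\widehat G-G)\bigr|\le m^{-3}
\end{equation}
throughout $Y^m$, for every profile. The same argument gives these bounds with a factor of two to spare. We may therefore round each coordinate of each sample to $O(\log m)$ bits and retain~\eqref{eq:close}. A list of rounded samples satisfying~\eqref{eq:close} is our advice.

\paragraph{The range.}
Put $\mu=m^{-3/2}$. The lottery $D_x$ picks a uniform sample from the list and runs that sample's lottery at $x$. It keeps the result with probability $\exp(-\mu\|x\|^2)$, and otherwise allocates nothing. The range $\{D_x:x\in Y^m\}$ is independent of the reports, and each of its members has $O(n)$ outcomes.

We have $\|x\|^2\le m$, so the last step loses at most an $m^{-1/2}$ fraction of the welfare. By~\eqref{eq:close}, the best lottery in the range has ratio at least $\alpha-o(1)$.

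The logarithm of the expected welfare of $D_x$ is $J(x)=\ln\widehat G(x)-\mu\|x\|^2$. Since $G$ is concave and there are $km$ variables, \eqref{eq:close} gives $\nabla^2\widehat G\preceq km^{-2}I$. Also $\widehat G\ge p_*/2$. Therefore
\[
\nabla^2J\preceq\frac{\nabla^2\widehat G}{\widehat G}-2\mu I\preceq\Bigl(\frac{2k}{p_*m^2}-2\mu\Bigr)I\preceq-\mu I .
\]
In particular, $J$ has a unique maximizer $x^*$.

\paragraph{Exact sampling.}
Suppose that we know the cuts at a point $x$ to within $w/4$. For each sample, mark the items $j$ such that $z_j$ is within $3w/2$ of an approximate cut. Marked items are $2w$-close. Unmarked items are not $w$-close, and the approximate cuts determine their destinations. Discard the samples with at least $3k+4$ marked items. For each remaining sample, list all assignments of its marked items. Together with the empty allocation, this is a list of polynomial length that contains the support of $D_x$. The probability of each entry is an explicit $\poly(m)$-Lipschitz function of $x$.

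It follows that $J$ can be evaluated to $\ell$ bits in time $\poly(m,\ell)$. It is concave and $\poly(m)$-Lipschitz on an explicit full-dimensional polytope. The ellipsoid method~\cite{GLS88} therefore finds $x\in Y^m$ with $J(x)\ge J(x^*)-2^{-\ell}$ in time $\poly(m,\ell)$. Strong concavity gives $\|x-x^*\|^2\le2^{1-\ell}/\mu$. So we can build the list for $x^*$, and compute its cumulative probabilities to $\ell$ bits in time $\poly(m,\ell)$.

Reveal the bits of a uniform number in $[0,1]$ one at a time, refining the cumulative probabilities in step. Stop when the interval containing the number is certain. More than $\ell$ bits are needed with probability $O(n2^{-\ell})$. This samples exactly from $D_{x^*}$, in expected polynomial time and with $O(\log m)$ coin tosses in expectation. The VCG payments require $k$ further runs.
\end{proof}

\subsection{Three Concave Schemes}

For a submodular valuation $v$, let $M(p)$ be the expected value of a set that contains each item $j$ independently with probability $p_j$. Subscripts on $M$, and on the functions $\Phi$ below, denote partial derivatives. Then $M_j$ is an average of marginal values of $j$, and $M_{jj}=0$ and $M_{jl}\le0$. Every symmetric matrix $A$ satisfies
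\begin{equation}\label{eq:diag}
A\preceq\operatorname{diag}\Bigl(A_{jj}+\sum_{l\ne j}|A_{jl}|\Bigr).
\end{equation}
It suffices to check concavity for one player at a time. By Theorem~\ref{thm:spread}, we should expect the shared variable $t$ to be essential in the first two schemes.

\begin{lemma}\label{lem:logistic}
For two players with submodular valuations, there is a concave scheme with ratio $0.537$.
\end{lemma}

\begin{proof}
Let $\sigma(s)=1/(1+e^{-s})$ and $\theta(y)=\frac13\ln(2y)$. Put $s=\ln(t/(1-t))$, which has the symmetric density $\sigma'$. Define
\[
P_1(t,y)=\sigma\bigl(s+\theta(y_1)\bigr),\qquad P_2(t,y)=\sigma\bigl(-s+\theta(y_2)\bigr).
\]
These functions are analytic up to $t=0$ and $t=1$, since $\sigma(s+\theta)=te^\theta/(te^\theta+1-t)$. From $4y_1y_2\le1$ we get $\theta(y_1)+\theta(y_2)\le0$, and hence $P_1+P_2\le1$.

Write $\theta_j=\theta(x_{j,i})$. The expected value of player $i$ is
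\[
\Phi(\theta_1,\dots,\theta_m)=\int\sigma'(s)\,M\bigl(\sigma(s+\theta_1),\dots,\sigma(s+\theta_m)\bigr)\,ds .
\]
We have $\Phi_j=\int\sigma'(s)\sigma'(s+\theta_j)M_j\,ds\ge0$, and $\Phi_{jl}\le0$ for $l\ne j$. Since $|\sigma''|\le\sigma'$, we also have $\Phi_{jj}\le\Phi_j$. Integration by parts gives
\[
\sum_l\Phi_{jl}=\int\sigma'(s)\frac{d}{ds}\bigl[\sigma'(s+\theta_j)M_j\bigr]ds=-\int\sigma''(s)\sigma'(s+\theta_j)M_j\,ds\ge-\Phi_j .
\]
So $\sum_{l\ne j}|\Phi_{jl}|\le2\Phi_j$, and~\eqref{eq:diag} gives $\nabla^2\Phi\preceq\operatorname{diag}(3\Phi_j)$. By the chain rule, the Hessian in the variables $x_{j,i}$ is at most $\operatorname{diag}\bigl(\Phi_j(3\theta'^2+\theta'')\bigr)$, which is zero.

For the ratio, set $x_{j,i}=1-\delta_0$ when an optimal allocation gives $j$ to $i$. With $a=(2-2\delta_0)^{1/3}$, each player obtains at least the fraction
\[
\int_0^1\frac{ta}{ta+1-t}\,dt=\frac{a(a-1-\ln a)}{(a-1)^2}
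\]
of her value in that allocation. As $\delta_0\to0$, this tends to $0.538\ldots$\,.
\end{proof}

\begin{lemma}\label{lem:curvature}
Let $0<\delta\le1/2$ be rational. For submodular valuations of curvature at most $c=\delta^3/(4k)$, there is a concave scheme with ratio $(1-\delta)^3$.
\end{lemma}

\begin{proof}
Take $\delta_0=\delta/k$ and $P_i(t,y)=(1-\delta t)(y_i-\delta y_i^2)$. Giving each item's optimal owner a coordinate of at least $1-\delta$ proves the ratio.

Fix a player $i$, and put $p_j=x_{j,i}-\delta x_{j,i}^2\ge\delta/(2k)$. Her expected value is $\Phi(p)=\int_0^1M((1-\delta t)p)\,dt$. We have $\Phi_{jj}=0$ and $\Phi_j\ge(1-\delta)(1-c)v(\{j\})\ge v(\{j\})/4$. Moreover,
\[
\sum_lp_l|\Phi_{jl}|\le\frac1\delta\int_0^1\frac d{dt}M_j\bigl((1-\delta t)p\bigr)\,dt=\frac{M_j((1-\delta)p)-M_j(p)}\delta\le\frac{c\,v(\{j\})}\delta .
\]
The map $y\mapsto y-\delta y^2$ has derivative in $[0,1]$ and second derivative $-2\delta$. By~\eqref{eq:diag} and the chain rule, the Hessian in the variables $x_{j,i}$ is at most $\operatorname{diag}\bigl(v(\{j\})(2kc/\delta^2-\delta/2)\bigr)$, which is zero.
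\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a), Theorem~\ref{thm:sparse} and Lemma~\ref{lem:logistic} give a two-player mechanism of ratio $0.535$. Run it on a uniformly random pair of players, whose expected optimal welfare is at least $2/k$ of the overall optimum. This is a mixture of MIDR rules with ratio $1.07/k$.

For (b), apply Theorem~\ref{thm:sparse} to Lemma~\ref{lem:curvature} with a sufficiently small parameter.

For (c), take $P_i(t,y)=1-e^{-y_i}$. The expected welfare of this rounding is concave for matroid rank sums~\cite[Lemma~4.2]{DRY11}. Its ratio is at least $1-e^{-(1-k\delta_0)}$. Apply Theorem~\ref{thm:sparse} with $\delta_0$ small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Suppose that the lotteries in Theorem~\ref{thm:upper}(a) have at most $m^d$ outcomes, where $d\ge1$. Let $\rho$ be the largest power of two not exceeding $(H-1)/(d\log m)$, and include it in the advice. Run that mechanism with probability $\rho$, and auction the grand bundle otherwise. The entropy is at most $1+\rho d\log m\le H$. The ratio is at least $(1+0.07\rho)/k$, and $\rho\ge H/(4d\log m)$. The negative statement follows from Theorem~\ref{thm:lower}, since $10m^{-1/50}\le H/\log m$ for large $m$.
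\end{proof}

\begin{thebibliography}{99}
\bibitem{Adl78} L.~Adleman. Two theorems on random polynomial time. In \emph{FOCS}, 1978.
\bibitem{BDF10} D.~Buchfuhrer, S.~Dughmi, H.~Fu, R.~Kleinberg, E.~Mossel, C.~Papadimitriou, M.~Schapira, Y.~Singer, and C.~Umans. Inapproximability for VCG-based combinatorial auctions. In \emph{SODA}, 2010.
\bibitem{DSS15} A.~Daniely, M.~Schapira, and G.~Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. In \emph{STOC}, 2015. arXiv:1412.6265.
\bibitem{Dob11} S.~Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. In \emph{STOC}, 2011. arXiv:1011.1830.
\bibitem{DD09} S.~Dobzinski and S.~Dughmi. On the power of randomization in algorithmic mechanism design. In \emph{FOCS}, 2009. arXiv:0904.4193.
\bibitem{DoV12} S.~Dobzinski and J.~Vondr\'ak. The computational complexity of truthfulness in combinatorial auctions. In \emph{EC}, 2012. arXiv:1202.2789.
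\bibitem{DFK09} S.~Dughmi, H.~Fu, and R.~Kleinberg. Amplified hardness of approximation for VCG-based mechanisms. arXiv:0907.1948, 2009.
\bibitem{DRY11} S.~Dughmi, T.~Roughgarden, and Q.~Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In \emph{STOC}, 2011. arXiv:1103.0040.
\bibitem{DuV11} S.~Dughmi and J.~Vondr\'ak. Limitations of randomized mechanisms for combinatorial auctions. In \emph{FOCS}, 2011. arXiv:1109.1055.
\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Has01} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM}, 48(4), 2001.
\bibitem{KB78} R.~Koenker and G.~Bassett. Regression quantiles. \emph{Econometrica}, 46(1), 1978.
\bibitem{LS11} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{J. ACM}, 58(6), 2011.
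\bibitem{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{QW24} F.~V.~Qiu and S.~M.~Weinberg. Settling the communication complexity of VCG-based mechanisms for all approximation guarantees. In \emph{STOC}, 2024. arXiv:2404.00831.
\bibitem{Von13} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.}, 42(1), 2013.
\end{thebibliography}

\appendix
\section{Omitted Proof from Section~\ref{sec:intro}}

A class of monotone normalized valuations is \emph{regular}~\cite{DFK09} if it contains the unit valuation on a single item and is closed under scaling, disjoint union and relabeling of items.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Encode a bundle by $y\in\{\pm1\}^m$, with $y_j=1$ when it contains $j$. For a triple $e=\{i,j,l\}$, put $T_e(y)=y_iy_jy_l$ and $Q_e(y)=y_iy_j+y_iy_l+y_jy_l$. Consider the monotone normalized functions given explicitly in the form
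\begin{equation}\label{eq:cubic}
a_0+\sum_ja_jy_j+\sum_ec_e\Bigl(s_eT_e(y)+\tfrac15Q_e(y)\Bigr),\qquad c_e\ge0,\quad s_e\in\{\pm1\},
\end{equation}
where triples may repeat. This class is regular.

\paragraph{Hardness.}
Given $n$ equations $s_eT_e(y)=1$, it is NP-hard to distinguish whether at least $0.99n$ or at most $0.51n$ of them can be satisfied~\cite{Has01}. Let $a_j$ be twice the number of equations containing $j$. Give both players these linear coefficients, and take $c_e=1$ for the first player and $c_e=0$ for the second. Choose the constant terms so that both valuations are normalized. They are monotone, since each partial derivative of $s_eT_e+Q_e/5$ is at least $-7/5$.

By monotonicity, some optimal allocation has the form $(y,-y)$. The welfare of such an allocation is $\sum_e(s_eT_e+Q_e/5)$ plus a known constant in $[0,13n]$. Since $-1\le Q_e\le3$, the maximum of the sum is at least $0.78n$ in the first case and at most $0.62n$ in the second. So the two-player problem is APX-hard.

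\paragraph{The mechanism.}
For each pair of players and each $y$, the range contains the lottery that gives the pair $(y,-y)$ with probability $3/5$ and $(-y,y)$ with probability $2/5$. Some pair can obtain $2/k$ of the optimal welfare, so the range has ratio at least $6/(5k)$.

The welfare of $(y,-y)$ has the form~\eqref{eq:cubic}. The lottery preserves its even part and multiplies its odd part by $1/5$. The expected welfare is therefore an affine function plus $\frac15\sum_ec_e(s_eT_e+Q_e)$. For $e=\{i,j,l\}$, the mixed derivative of $s_eT_e+Q_e$ in $y_i$ and $y_j$ is $1+s_ey_l\ge0$. Hence the expected welfare is supermodular in $y$. It can be maximized exactly in polynomial time by submodular minimization~\cite{GLS88}, once for each pair.
\end{proof}

\end{document}
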